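# Shallow Enforcement: Hard Constraints with a Single ReLU Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to impose hard constraints on a neural network is to append a layer that repairs infeasible outputs and leaves feasible ones untouched. HardNet-Aff does this with one hidden layer of ReLUs, provided that the constraint matrix has full row rank. We ask what one hidden layer can enforce when its width and weights are unrestricted. If the two-sided bounds are arbitrary feasible inputs, full row rank is necessary as well as sufficient. If the inputs range over a compact set on which the constraints are strictly feasible, one layer enforces any number of constraints exactly. For a fixed polytope, therefore, every obstruction is global, and we show that global obstructions exist. One layer can map all of $\mathbb R^N$ into the probability simplex while fixing it when $N\le4$, but not when $N\ge129$. A layer that fixes the $\ell^1$ ball of $\mathbb R^n$ must produce outputs of norm $\Omega(\sqrt{n/\log n})$, and a HardNet-type formula attains $\sqrt n$ for every symmetric polytope.

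## 1 Introduction

Learned models are often required to obey affine constraints

$$b^l\le Ay\le b^u, \tag{1}$$

where $y\in\mathbb R^n$ is the output and $A,b^l,b^u$ may depend on the model's input. For $A$ of full row rank, Min and Azizan (2024) repair a raw output $y$ by

$$\textsf{HardNet-Aff}:\quad y\mapsto y+A^+\big[\mathrm{ReLU}(b^l-Ay)-\mathrm{ReLU}(Ay-b^u)\big]. \tag{2}$$

The result is always feasible, and a feasible $y$ is returned unchanged. Together with Lipschitz continuity, the second property is what preserves universal approximation.

Formula (2) is itself a ReLU network with one hidden layer. It is not the Euclidean projection, and it owes its simplicity to the freedom to choose another feasible point. It can fail when the rows of $A$ are dependent, but a wider layer with better weights might not. This leads to our question:

<p align="center"><i>Which constraints can one hidden ReLU layer enforce, at any width?</i></p>

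This is the only remaining question about the depth of enforcement, since two hidden layers compute every continuous piecewise linear function (Brunck et al., 2026).

**Contributions.** Table 1 summarizes the answers.

- **We prove a converse to HardNet-Aff.** When the bounds in (1) are inputs, one layer suffices if and only if $A$ has full row rank.
- **We remove the rank condition on compact, strictly feasible sets of inputs.** It is enough to add redundant constraints to (2) and replace the pseudoinverse.
- **We show that the probability simplex has a critical dimension.** An explicit layer with 28 neurons handles four classes, and no layer handles 129.
- **We determine the worst-case violation** for symmetric polytopes up to a factor $O(\sqrt{\log n})$.

| Constraints | Raw outputs | Does one hidden layer suffice? |
|---|---|---|
| (1), all feasible bounds | bounded or not | iff $A$ has full row rank (Theorem 4) |
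| compact set of strictly feasible bounds | bounded | always (Theorem 5) |
| simplex in $\mathbb R^N$ | arbitrary | yes for $N\le4$, no for $N\ge129$ (Theorem 6) |
| $\ell^1$ ball in $\mathbb R^n$ | arbitrary | no for $n\ge19$ (Theorem 8) |

*Table 1: Enforcement by one hidden layer of unrestricted width.*

## 2 Related Work

**Enforcement layers.** The closest work after HardNet is CAffNet (Zhao et al., 2026). It shows by example that (2) fails for dependent rows, and replaces it by a selection among projections onto subsystems. Other methods iterate damped corrections (Goertzen et al., 2026), clip coordinates sequentially (Stoian et al., 2024), or rescale toward an interior point (Tordesillas et al., 2023). To our knowledge, no lower bound against all one-layer enforcement maps was known.

**Limits of one hidden layer.** One hidden layer cannot compute the maximum of three numbers (Mukherjee and Basu, 2017). Ongie et al. (2020) and van Nuland (2024) give further obstructions to representation and to uniform approximation. Those results concern a prescribed function, whereas we must exclude every admissible way of choosing feasible points. Theorem 5 shows that, for a fixed polytope, no argument confined to a bounded region can do so.

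**Borrowed ideas.** The proof of Theorem 5 differentiates ridge functions in their weights, as in Leshno et al. (1993). The four-class layer is a Shapley value (Shapley, 1953). The identities behind Theorems 6(b) and 8 are forms of the moment conditions for the Radon transform (Helgason, 1999). Theorem 8(c) is in the spirit of the absence of separating polynomials on $\ell^1$ (Kurzweil, 1954).

## 3 Preliminaries

### 3.1 Notation

We write $t_+=\mathrm{ReLU}(t)$ and $t_-=\mathrm{ReLU}(-t)$. The rows of $A\in\mathbb R^{m\times n}$ are $a_1^\top,\dots,a_m^\top$. Vector inequalities are componentwise, and logarithms are natural. We set

$$\Delta_N=\{y\in\mathbb R^N:y\ge0,\ \mathbf 1^\top y=1\},\qquad B_1^n=\{y\in\mathbb R^n:\|y\|_1\le1\}.$$

### 3.2 Shallow Maps

**Definition 1.** A map is *shallow* if it has the form $R(z)=R_0(z)+\sum_jv_j\,\ell_j(z)_+$, where the sum is finite, $R_0$ is affine, the $\ell_j$ are affine scalar functions, and the $v_j$ are vectors.

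These are exactly the ReLU networks with one hidden layer, since $t=t_+-t_-$.

**Definition 2.** A map $R$ *enforces* $P\subset\mathbb R^n$ if $R(\mathbb R^n)\subset P$ and $R(y)=y$ for all $y\in P$. A map $R(y,b^l,b^u)$ *enforces* (1) on a set of triples if, on that set, its value satisfies (1) and equals $y$ whenever $y$ satisfies (1).

As in (2), the weights may depend on the constraint matrix in any way. We use the following standard normal form.

**Lemma 3.** *Suppose a shallow map $R$ agrees with an affine map $R_0$ on a convex set $C$ with nonempty interior. Then*

$$R=R_0+\sum_jv_j\,(\ell_j)_-,$$

*where the $\ell_j$ are nonconstant affine functions that have distinct zero sets and are positive on the interior of $C$.*

*Proof.* Absorb constant neurons into the affine part. Using $t_+=t+t_-$, merge neurons with the same zero hyperplane, and delete those whose output vector is zero. Then $R$ is not differentiable at points lying on exactly one remaining hyperplane. Such points are dense in each hyperplane, so none of the hyperplanes meets the interior of $C$. Orient each $\ell_j$ to be positive there. The sum now vanishes on $C$, so the affine part is $R_0$. ∎

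## 4 Enforcement with One Hidden Layer

### 4.1 Input-Dependent Bounds

Call $(y,b^l,b^u)$ *admissible* if the bounds are finite and (1) has a solution. The solution need not be $y$. Our first result shows that the rank assumption of HardNet-Aff is forced by its depth; see Appendix A.1 for a proof.

**Theorem 4.** *Let $A$ have no zero row. The following are equivalent:*

1. *$A$ has full row rank.*
2. *Some shallow map enforces (1) on all admissible triples.*
3. *Some shallow map enforces (1) on the admissible triples in a neighborhood of the origin.*

It matters that the bounds are two-sided. For example, $y-(y-b_1)_+-(y-b_2)_+$ enforces the dependent constraints $y\le b_1$ and $y\le b_2$.

### 4.2 Bounded, Strictly Feasible Inputs

The proof of Theorem 4 uses bounds for which the feasible set has empty interior. Away from such bounds, the rank plays no role. We state this for the general form $Ay\le b$; see Appendix A.2 for a proof.

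**Theorem 5.** *Let $A$ be arbitrary. Let $Z\subset\mathbb R^n\times\mathbb R^m$ be compact, and suppose that $Az<b$ has a solution for every $(y,b)\in Z$. Then there are a matrix $V$, an entrywise nonnegative matrix $W$, and a vector $\beta\ge0$ such that*

$$R(y,b)=y+V\,\mathrm{ReLU}\big(W(Ay-b)-\beta\big) \tag{3}$$

*satisfies $AR(y,b)\le b$ on $Z$.*

Each neuron in (3) measures the violation of an inequality implied by $Ay\le b$, so feasible outputs are unchanged. Feasibility is exact, and the layer does not receive an interior point. In particular, every nonempty polyhedron can be enforced on any bounded set of raw outputs. If it has empty interior, first project orthogonally onto its affine hull and apply the theorem there.

### 4.3 The Probability Simplex

We now fix the constraints and allow arbitrary raw outputs. The simplex has the form (1) with $N+1$ rows, one more than HardNet-Aff permits. A map enforcing it plays the role of sparsemax (Martins and Astudillo, 2016). See Appendices A.4 and A.5 for the proof of the next theorem.

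**Theorem 6.** *(a) For $N\le4$, some shallow map enforces $\Delta_N$. (b) For $N\ge129$, no shallow map enforces $\Delta_N$.*

The layer in (a) is explicit. Let $\phi(s)=|s|$ on $[-\frac12,1]$, let $\phi(s)=2-s$ on $[1,\frac32]$, and let $\phi(s)=\frac12$ elsewhere. After projecting $y\in\mathbb R^4$ onto the hyperplane $\mathbf 1^\top y=1$, set

$$R_i(y)=\tfrac12\phi(y_i)+\tfrac16\sum_{j\ne i}\big[\phi(y_i+y_j)-\phi(y_j)\big]. \tag{4}$$

This is the Shapley value of the game $S\mapsto\phi(\sum_{j\in S}y_j)$. The function $\phi$ has four breakpoints, and complementary pairs share their neurons, so $7\cdot4=28$ neurons suffice.

For (b), we replace every ReLU by $h(t)=t\log t$. The resulting potential lives inside the feasible set but records what the layer does outside it; see Appendix A.3 for a proof.

**Proposition 7 (Chord Identity).** *Let $R(y)=y+\sum_jv_j\ell_j(y)_-$ and $\Phi=\sum_jv_j\,h(\ell_j)$. Suppose all $\ell_j$ are positive at $p$ and $q$. Put $y(s)=p+s(q-p)$, and let $0<a<1$. Then*

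$$(1-a)\Phi(p)+a\Phi(q)-\Phi(y(a))=\int_{\mathbb R\setminus[0,1]}\big(R(y(s))-y(s)\big)\,\omega_a(s)\,ds, \tag{5}$$

*where $\omega_a(s)=a(1-a)/|s(s-a)(s-1)|$.*

Since $\omega_a$ is positive, the condition $R_i\ge0$ bounds the Jensen gaps of $\Phi_i$ from below, regardless of the weights. We will find a distribution on $\Delta_{129}$ for which every coordinate of $\Phi$ has a positive Jensen gap. This is impossible, because the coordinates of $\Phi$ sum to zero.

### 4.4 The Size of the Violation

Let $P\subset\mathbb R^n$ be an origin-symmetric polytope with nonempty interior. Define $\lambda(P)$ as the infimum of all $\lambda$ for which some shallow map fixes $P$ pointwise and sends $\mathbb R^n$ into $\lambda P$. See Appendix A.6 for the proof of the next theorem.

**Theorem 8.** *Let $n\ge2$.*

*(a) Every such $P$ has $\lambda(P)\le\sqrt n$. The bound is achieved by (2) with $A^+$ replaced by a suitable left inverse of $A$.*

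*(b) $\displaystyle\lambda(B_1^n)\ge\frac1{17}\sqrt{\frac n{\lceil\log n\rceil}}$.*

*(c) For $n\ge19$, no shallow map enforces $B_1^n$.*

In the worst case, then, unlimited width improves on a HardNet-type formula by at most a factor $O(\sqrt{\log n})$.

**Remark 9.** A second hidden layer of linear width removes both obstructions. On the hyperplane $\mathbf 1^\top y=1$, put $s_i=\sum_{j\le i}(y_j)_+$. Then $R_i=\min(1,s_i)-\min(1,s_{i-1})$ enforces $\Delta_N$. To enforce $B_1^n$, apply the same formula to the $2n$ numbers $(y_j)_+,(y_j)_-$ and subtract the results in pairs.

**Remark 10.** The lower bounds rely on feasible outputs being fixed exactly. Shallow maps uniformly approximate every compactly supported continuous map (van Nuland, 2024). Hence they can send $\mathbb R^n$ into a polytope while moving its points arbitrarily little.

## 5 Conclusion

We studied which constraints can be enforced at the depth of HardNet-Aff. Full row rank is the exact condition when the two-sided bounds vary freely, and no rank condition is needed on compact sets of strictly feasible inputs. For arbitrary raw outputs, the simplex and the $\ell^1$ ball require exactly two hidden layers in high dimension. We have not decided the simplex for $5\le N\le128$, closed the logarithmic gap in Theorem 8, or bounded the width in Theorem 5.

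## Appendix A. Proofs

### A.1 Proof of Theorem 4

If $A$ has full row rank, then $AA^+=I$, so (2) clips each coordinate of $Ay$ to its bounds. Thus statement 1 implies statement 2, which trivially implies statement 3.

Assume statement 3, and write $l=b^l$, $u=b^u$. We have $R(0,0,0)=0$, and neurons with nonzero bias are affine near the origin. So $R$ agrees near the origin with a positively homogeneous shallow map. Admissibility and enforcement are invariant under positive scaling. We may therefore replace $R$ by this map and assume that it enforces (1) on all admissible triples.

Apply Lemma 3 with $C=\{(y,l,u):l\le Ay\le u\}$:

$$R(y,l,u)=y+\sum_jv_j\big(w_j^\top y+\gamma_j(l,u)\big)_-.$$

If $w_j=0$, then $\gamma_j\ge0$ for all feasible bounds, and we can delete the neuron. Choose $d$ with $w_j^\top d\ne0$ for all remaining $j$.

For fixed $(l,u)$ and large $t$, the neurons active at $y=td$ are those with $w_j^\top d<0$. This set does not depend on $(l,u)$. Hence there are a vector $z$ and an affine map $G$ such that, for all feasible bounds,

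$$R(td,l,u)=tz+G(l,u)\quad\text{for all sufficiently large }t.$$

Since $AR$ stays between $l$ and $u$, we get $Az=0$ and $l\le AG(l,u)\le u$.

Fix $i$. Because $a_i\ne0$, the feasible bounds include a relatively open subset of the hyperplane $\{l_i=u_i\}$: take $l_i=u_i$ near $0$, and the other lower and upper bounds near $-1$ and $1$. The affine function $a_i^\top G(l,u)-l_i$ vanishes on this subset, and hence on the whole hyperplane. Consequently $AG(b,b)=b$ for every $b\in\mathbb R^m$, so $A$ has full row rank. ∎

### A.2 Proof of Theorem 5

Let $\mathcal C=\{b-Ay:(y,b)\in Z\}$. It suffices to find a finite sum

$$S(c)=\sum_jv_j(w_j^\top c+\beta_j)_-,\qquad w_j\ge0,\ \beta_j\ge0,$$

with $AS(c)\le c$ on $\mathcal C$. Then $R=y+S(b-Ay)$ has the form (3).

For each $c\in\mathcal C$ the system $Ad<c$ is solvable. A partition of unity and compactness give a continuous map $d$ and a number $\delta>0$ with $Ad(c)\le c-\delta\mathbf 1$ on $\mathcal C$. Write $\nu(c)=\max_i(c_i)_-$ for the largest violation.

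**Step 1: small violations.** Let $\Sigma$ be the set of nonempty sequences $\sigma=(i_1,\dots,i_r)$ of distinct row indices. Call $\sigma$ *free* if some vector $u_\sigma$ satisfies $a_k^\top u_\sigma\le-2$ for all $k\in\sigma$. Otherwise put $u_\sigma=0$. If $\sigma$ is not free, then

$$\max_{k\in\sigma}c_k\ge\delta\quad\text{for all }c\in\mathcal C, \tag{6}$$

since otherwise a positive multiple of $d(c)$ could serve as $u_\sigma$.

Let $K\ge1$ bound all $|a_k^\top u_\sigma|$. Put $M=2K|\Sigma|$ and $\eta=\delta/(mM^m)$, and define

$$\rho_\sigma(c)=\Big(\sum_{j=1}^rM^{r-j}c_{i_j}\Big)_-,\qquad S_0=\sum_{\sigma\in\Sigma}\rho_\sigma u_\sigma.$$

Suppose $c\in\mathcal C$ and $\nu(c)\le\eta$. By (6), $\rho_\sigma(c)=0$ unless $\sigma$ is free. If $k\notin\sigma$ and $\sigma k$ denotes $\sigma$ with $k$ appended, then

$$M\rho_\sigma\le\rho_{\sigma k}+(c_k)_+.$$

Let $\Gamma_k=\sum_{\sigma\ni k}\rho_\sigma$, so that $\Gamma_k\ge\rho_{(k)}=(c_k)_-$. We obtain

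$$\begin{aligned}
a_k^\top S_0&\le-2\Gamma_k+\frac KM\sum_{\sigma\not\ni k}\big(\rho_{\sigma k}+(c_k)_+\big)\\
&\le-\tfrac32\Gamma_k+\tfrac12(c_k)_+\\
&\le c_k-\tfrac12\big(\Gamma_k+(c_k)_+\big).
\end{aligned}$$

Thus $AS_0\le c$. The inequality is strict in every row if $\nu(c)>0$. This is clear when $c_k\ne0$. When $c_k=0$, choose $i$ with $c_i<0$ and note that $\Gamma_k\ge\rho_{(i,k)}>0$.

**Step 2: a density statement.** Put $c'=c+\frac\eta3\mathbf 1$. Let $\mathcal E$ be the uniform closure on $\mathcal C$ of the span of the functions $(w^\top c'+\beta)_-$ with $w\ge0$ and $\beta\ge0$. We claim that $\mathcal E$ contains every continuous function $F$ that vanishes where $\nu\le2\eta/3$.

Let $\mathcal G$ be the space of smooth functions on $\mathbb R$ that vanish on $[0,\infty)$. Piecewise linear interpolation gives $g(w^\top c')\in\mathcal E$ for $g\in\mathcal G$ and $w\ge0$. Forward difference quotients in $w$ stay within $w\ge0$ and converge uniformly. By induction,

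$$(c')^\alpha g^{(|\alpha|)}(w^\top c')\in\mathcal E$$

for every multi-index $\alpha$.

Differentiation maps $\mathcal G$ onto itself. Taking $w=e_i$, we see that $f(c)\,g(c_i')\in\mathcal E$ for all $g\in\mathcal G$ and all polynomials $f$. By the Weierstrass theorem, the same holds for all continuous $f$.

Choose $g\in\mathcal G$ positive on $(-\infty,0)$. Then $\sum_ig(c_i')>0$ where $\nu>\eta/3$, so $F=f\sum_ig(c_i')$ for some continuous $f$. This proves the claim.

**Step 3: large violations.** Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ below $2\eta/3$ and to $1$ above $\eta$. Set $F=\chi(\nu)(d-S_0)$. By Step 1 and convexity, $A(S_0+F)<c$ on the compact set $\mathcal C\cap\{\nu\ge\eta/3\}$.

By Step 2, we can approximate $F$ coordinatewise by a finite sum $S_1$ of the allowed form, closely enough that $A(S_0+S_1)<c$ on this set. Where $\nu\le\eta/3$, we have $c'\ge0$, so $S_1=0$ and Step 1 applies. Hence $S=S_0+S_1$ works on all of $\mathcal C$. ∎

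### A.3 Proof of Proposition 7

By linearity, it suffices to show that every affine function $\ell$ that is positive on $[0,1]$ satisfies

$$(1-a)h(\ell(0))+a\,h(\ell(1))-h(\ell(a))=\int_{\mathbb R\setminus[0,1]}\ell(s)_-\,\omega_a(s)\,ds.$$

Both sides vanish for constant $\ell$. Both are positively homogeneous in $\ell$ and respect the reflection $(s,a)\mapsto(1-s,1-a)$. We may thus take $\ell(s)=s+r$ with $r>0$. The claim becomes

$$(1-a)h(r)+a\,h(1+r)-h(a+r)=\int_r^\infty\frac{a(1-a)(t-r)}{t(t+a)(t+1)}\,dt. \tag{7}$$

Both sides tend to $0$ as $r\to\infty$. Their second derivatives agree, because

$$\frac{1-a}r+\frac a{1+r}-\frac1{a+r}=\frac{a(1-a)}{r(r+a)(r+1)}.$$

Hence they are equal. ∎

### A.4 Proof of Theorem 6(a)

The function $\phi$ is 1-Lipschitz, takes values in $[0,1]$, and satisfies $\phi(1-s)=1-\phi(s)$. Let $y\in\mathbb R^4$ with $\mathbf 1^\top y=1$.

On $\Delta_4$, all arguments of $\phi$ in (4) lie in $[0,1]$, so $R(y)=y$. In $\sum_iR_i$ the terms $\phi(y_j)$ cancel, leaving $\frac13\sum_{i<j}\phi(y_i+y_j)$. This equals $1$, since complementary pairs contribute $1$ together. It remains to prove $R_i\ge0$.

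If $|y_i|\le\frac12$, then $\phi(y_i)=|y_i|$, and the Lipschitz bound gives $R_i\ge\frac12|y_i|-\frac36|y_i|=0$.

Otherwise $\phi(y_i)\ge\frac12$. We use the inequality

$$\phi(s)+\phi(t)+2\phi(s+t)\le3\qquad(s,t\in\mathbb R). \tag{8}$$

To prove it, put $x=|s+t-1|$. Then

$$\phi(s)+\phi(t)=1+\phi(s)-\phi(1-t)\le1+\min(1,x),\qquad\phi(s+t)\le\max(\tfrac12,1-x).$$

Considering $x\le\frac12$ and $x>\frac12$ separately gives (8).

Replace each $\phi(y_i+y_j)$ in (4) by $1$ minus the value at the complementary pair. Then sum (8) over the three pairs that avoid $i$:

$$6R_i=3\phi(y_i)+3-\sum_{j\ne i}\phi(y_j)-\sum_{\{j,k\}\not\ni i}\phi(y_j+y_k)\ge\tfrac32+3-\tfrac92=0.$$

This settles $N=4$. Since $y_i=0$ implies $R_i=0$ in (4), padding with zeros settles $N<4$. ∎

### A.5 Proof of Theorem 6(b)

A shallow map enforcing $\Delta_N$ with $N>129$ yields one for $\Delta_{129}$: pad the input with zeros, and add the surplus output coordinates to the first. So suppose that $R$ enforces $\Delta_N$ with $N=129$.

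Apply Lemma 3 within the hyperplane $\mathbf 1^\top y=1$, and let $\Phi$ be the potential of Proposition 7. The function $\mathbf 1^\top R$ is constant and the hyperplanes of the neurons are distinct. Hence $\mathbf 1^\top v_j=0$ for every $j$, and $\mathbf 1^\top\Phi=0$. In (5), we will use that $R_i(y)-y_i$ vanishes on $\Delta_N$ and is at least $-y_i$ everywhere.

Put $a=1/N$, $\rho=2^{-12}$ and $\kappa=1/(1+N\rho)$. For nonempty $S\subset[N]$, define the relative interior point

$$p_S=\kappa\big(\rho\mathbf 1+\mathbf 1_S/|S|\big).$$

The coordinates of the vector

$$J=\frac1N\sum_{j=1}^N\Phi(p_{\{j\}})-\Phi(p_{[N]})$$

sum to zero. We show that each of them is positive.

Fix $i$ and let $T=[N]\setminus\{i\}$, so that $|T|=2^7$. Then $J_i=J'+(1-a)J''$, where

$$J'=(1-a)\Phi_i(p_T)+a\Phi_i(p_{\{i\}})-\Phi_i(p_{[N]}),\qquad J''=\frac1{128}\sum_{j\in T}\Phi_i(p_{\{j\}})-\Phi_i(p_T).$$

**The first gap.** On the line from $p_T$ to $p_{\{i\}}$, we have $y(a)=p_{[N]}$ and $y_i(s)=\kappa(s+\rho)$. The point $y(s)$ lies in $\Delta_N$ exactly when $-\rho\le s\le1+128\rho=33/32$. Thus (5) gives $J'\ge\kappa a(1-a)(U-V)$, where

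$$U=\int_\rho^\infty\frac{(t-\rho)\,dt}{t(t+a)(t+1)},\qquad V=\int_{33/32}^\infty\frac{(s+\rho)\,ds}{s(s-a)(s-1)}.$$

We evaluate $U$ by (7) and drop the positive term containing $h(1+\rho)$. Since $1+N\rho=4225/4096$ and $N/(1+N\rho)>125$,

$$U\ge N\rho\log\rho+\frac{129}{128}(1+N\rho)\log\frac N{1+N\rho}>-0.263+1.039\log125>4.75.$$

The ratio $(s+\rho)/(s-a)$ is decreasing and equals $129/128$ at $s=33/32$. Therefore

$$V\le\tfrac{129}{128}\log33<3.53.$$

**The second gap.** Halve $T$ repeatedly until only singletons remain. By telescoping, $J''$ is the sum over $l=0,\dots,6$ of an average of midpoint gaps

$$\tfrac12\Phi_i(p_{S'})+\tfrac12\Phi_i(p_{S''})-\Phi_i(p_{S'\cup S''}),$$

where $S',S''\subset T$ are disjoint sets of size $2^l$.

On the line from $p_{S'}$ to $p_{S''}$, the coordinate $y_i=\kappa\rho$ is constant. The line lies in $\Delta_N$ for $-t\le s\le1+t$, where $t=2^l\rho$. By (5), each such gap is at least

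$$-2\kappa\rho\int_t^\infty\frac{ds}{4s(s+\frac12)(s+1)}=-\kappa\rho\log\frac{(1+2t)^2}{4t(1+t)}\ge-\kappa\rho\Big(\log\frac1{4t}+4t\Big).$$

Since $4t=2^{l-10}$, summing over $l$ gives

$$J''\ge-\kappa\rho\Big(49\log2+\frac{127}{1024}\Big)>-34.1\,\kappa\rho.$$

**Conclusion.** As $N\rho<0.0315$, we have $34.1\,N\rho<1.08$. Hence

$$J_i>\kappa a(1-a)(4.75-3.53-1.08)>0$$

for every $i$, which is a contradiction. ∎

### A.6 Proof of Theorem 8

**Part (a).** Write $P=\{y:\|Ay\|_\infty\le1\}$ with $A$ injective. By Kadec and Snobar (1971), every $n$-dimensional subspace of a normed space is the range of a linear projection of norm at most $\sqrt n$. Write such a projection from $\ell_\infty^m$ onto the range of $A$ as $AL$, where $LA=I$. Then

$$R(y)=y+L\big[\mathrm{ReLU}(-\mathbf 1-Ay)-\mathrm{ReLU}(Ay-\mathbf 1)\big]$$

is $L$ applied to $Ay$ clipped to $[-1,1]^m$. It fixes $P$ and satisfies $\|AR(y)\|_\infty\le\sqrt n$.

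**Moments.** For the other parts, let $R$ be shallow, fix $B_1^n$, and satisfy $\|R(y)\|_1\le\lambda$ everywhere. Necessarily $\lambda\ge1$. By Lemma 3,

$$R(y)=y+\sum_jv_j(w_j^\top y-1)_+.$$

Put $D(y)=\frac12(R(y)-R(-y))-y$. For odd $k\ge3$, direct integration gives

$$Q_k(y):=\int_0^\infty D(sy)\,s^{-k-1}ds=\frac1{2k(k-1)}\sum_jv_j(w_j^\top y)^k.$$

So $Q_k$ is a homogeneous polynomial map of degree $k$. If $\|y\|_1\le1$, then $D(sy)=0$ for $0\le s\le1$. Therefore

$$\Big\|Q_k(y)+\frac y{k-1}\Big\|_1\le\frac\lambda k,\qquad\text{and in particular}\qquad\|Q_k(y)\|_1\le\lambda. \tag{9}$$

**Part (c).** Suppose $\lambda=1$. Let $\epsilon$ have independent uniform signs on a uniformly random set of $r$ coordinates, and zeros elsewhere. The expectation of any fixed quartic form in $\epsilon$ is a linear combination of $r$ and $r(r-1)$. Hence

$$q(r)=-\frac6r\,\mathbb E\langle Q_3(\epsilon),\epsilon\rangle$$

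is affine in $r$. Applying (9) to $y=\epsilon/r$ gives $r^2\le q(r)\le5r^2$ for $1\le r\le n$. Thus

$$n^2\le q(n)=(n-1)q(2)-(n-2)q(1)\le19n-18,$$

which forces $n\le18$.

**Part (b).** Let $\epsilon$ be uniform on $\{\pm1\}^n$, and put $g(s)=\mathbb E\langle R(s\epsilon/n),\epsilon\rangle$. Then $|g|\le\lambda$, and $g(s)=s$ on $[0,1]$. For $i\ge1$ and $k=2i+1$, symmetry of $\epsilon$ gives

$$\mu_i:=\int_0^\infty(g(s)-s)\,s^{-2i-2}ds=\mathbb E\langle Q_k(\epsilon/n),\epsilon\rangle.$$

Let $\widetilde Q$ be the symmetric $k$-linear map associated with $Q_k$. By (9) and the polarization formula,

$$\|\widetilde Q(e_{j_1},\dots,e_{j_k})\|_1\le\lambda k^k/k!\le\lambda e^k.$$

Expand $\mu_i$ in these coefficients. Every expectation $\mathbb E[\epsilon_{j_0}\cdots\epsilon_{j_k}]$ is nonnegative, so

$$|\mu_i|\le\lambda e^kn^{-k}\,\mathbb E\Big(\sum_j\epsilon_j\Big)^{k+1}\le\lambda e^k\,k!!\,n^{-i}\le e\lambda\,i!\,\theta^i,\qquad\theta:=\frac{3e^2}n. \tag{10}$$

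Here we bounded the even moment of the sign sum by the Gaussian moment, and used $(2i+1)!!\le3^i\,i!$.

Let $p=\lceil\log n\rceil$ and $\tau=1/(4\theta)$, and consider the positive kernel

$$\omega(s)=s^{-2p-2}e^{-\tau/s^2}.$$

The function $g(s)-s$ vanishes on $[0,1]$ and grows at most linearly. We may therefore expand the exponential and integrate term by term. By (10),

$$\Big|\int_0^\infty(g(s)-s)\,\omega(s)\,ds\Big|\le e\lambda\theta^p\sum_{l\ge0}\frac{(p+l)!}{l!}4^{-l}=e\lambda\theta^p\,p!\,(4/3)^{p+1}.$$

On the other hand,

$$\int_0^\infty s\,\omega(s)\,ds=\tfrac12\tau^{-p}\Gamma(p),\qquad\int_0^\infty\omega(s)\,ds=\tfrac12\tau^{-p-1/2}\Gamma(p+\tfrac12).$$

Since $|g|\le\lambda$, these formulas give

$$\tfrac12\tau^{-p}\Gamma(p)\le\tfrac\lambda2\tau^{-p-1/2}\Gamma(p+\tfrac12)+e\lambda\theta^p\,p!\,(4/3)^{p+1}.$$

Divide by $\frac\lambda2\tau^{-p}\Gamma(p)$, and use $\Gamma(p+\frac12)\le\sqrt p\,\Gamma(p)$, $3^{-p}\le1/n$ and $p\le n$:

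$$\frac1\lambda\le\sqrt{\frac p\tau}+\frac{8e}3\,p\,3^{-p}\le\Big(\sqrt{12}+\frac83\Big)e\sqrt{\frac pn}<17\sqrt{\frac pn}.$$

This proves (b). ∎
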